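# The Likelihood Valley in Dendrograms of Softmax-Gated Gaussian Mixtures of Experts: Consistency Without Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A dendrogram of mixing measures turns one over-fitted softmax-gated Gaussian mixture of experts (SGMoE) into a path containing a model of every smaller size. Existing rules choose a level by combining its likelihood with its merge height. We ask whether the height, or any other penalty, is needed, and show that it is not. The over-fitted maximum likelihood estimator (MLE) must spread its redundant experts in order to fit high-order moments of the noise. Merging some of them destroys the cancellation that hides this spread, and merging all of them restores the fit. The levels just above the true order therefore lose a polynomial amount of log-likelihood, and maximizing the raw likelihood over the lower levels selects the order consistently.

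For univariate Gaussian mixtures fitted with $K$ components and a weight floor, one may search the lowest $\lceil2\sqrt K\rceil-2$ levels, and this number is sharp. With $D$ covariates one may search $2D$ fewer levels, provided that one fitted expert is required to be isolated. For generic parameters, a partly tied fit removes that requirement. We also show that the fast rates previously stated for intermediate levels do not hold.

## 1 INTRODUCTION

**Order Selection and Penalties.** The maximized likelihood of a mixture increases with its number of components. Consistent likelihood methods therefore subtract a diverging penalty (Keribin, 2000; Gassiat and van Handel, 2013; Mendes, 2026). Methods that over-fit and then merge use a fusion penalty (Manole and Khalili, 2021) or a vanishing threshold (Guha et al., 2021).

**Dendrograms of Mixing Measures.** Do et al. (2024) proposed merging the atoms of a single over-fitted MLE two at a time. The construction has been extended to Gaussian gates (Thai et al., 2025), to SGMoE (Do et al., 2026), and to logistic experts (Tran et al., 2026). Our starting point is the dendrogram selection criterion (DSC) of Do et al. (2026), which maximizes

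$$\text{height}+\lambda_N\times\text{average log-likelihood},$$

with $\lambda_N\to\infty$ slowly. In their analysis, the likelihood rejects levels that are too low and the height rejects levels that are too high.

**Over-Fitted Gaussian Components.** Slow parameter rates are governed by polynomial systems (Ho and Nguyen, 2016; Nguyen et al., 2023). Zhang and Zhang (2026) proved that the exponent for $n$ atoms is $2n$, and deduced an upper bound for the MLE and a local minimax bound. Likelihood limits are known for one redundant Gaussian component (Kasahara and Shimotsu, 2015) and for strongly identifiable kernels (Le et al., 2026), which exclude location-scale Gaussians. These results do not say how the likelihood behaves between the true and the fitted order. That requires a lower bound on the spread of the MLE itself, at a fixed truth and with probability tending to one.

**Contributions.** We prove such a bound (Theorem 1) and show that the spread survives every merge but the last redundant one (Lemma 1). This produces a *likelihood valley* immediately above the true order (Theorem 2), so the unpenalized likelihood selects that order (Theorem 3). We determine how many levels may be searched, exactly when $D=0$ and within $2D$ for the anchored SGMoE defined below (Theorem 4). Finally, we show that the height exponent of Do et al. (2026) is attained, and that their fast rate for intermediate levels fails (Theorem 5). To our knowledge, neither the valley nor its use for selection has been observed before.

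**SGMoE Setting.** An atom has a weight $w>0$ and a parameter $\theta=(\omega,a,b,\sigma)$. We call $\xi=(a,b,\sigma)$ its *expert*. For $G=\sum_\ell w_\ell\delta_{\theta_\ell}$, put

$$p_G(y\mid x)=\sum_\ell\pi_\ell(x)\,\mathcal N(y\mid a_\ell^\top x+b_\ell,\sigma_\ell),\qquad \pi_\ell(x)=\frac{w_\ell e^{\omega_\ell^\top x}}{S_G(x)},\qquad S_G(x)=\sum_\ell w_\ell e^{\omega_\ell^\top x},$$

where $\sigma$ is the variance. We normalize $\sum_\ell w_\ell=1$, which affects neither densities nor the order of merges. Atoms may repeat.

The data $(x_n,y_n)_{n\le N}$ are i.i.d. with law $P$ and conditional density $p_0=p_{G_0}$. The $K_0$ true atoms have distinct experts and lie in the interior of a compact box $\Theta\subset\mathbb R^{2D+1}\times(0,\infty)$. The covariate has a Lebesgue density with bounded support in $\mathbb R^D$. We allow $D=0$, which is the ordinary Gaussian mixture.

**Maximum Likelihood and Three Designs.** Let $K\ge K_0$, and let $\mathcal O_K$ contain the measures with at most $K$ atoms in $\Theta$ and all weights at least $\underline w$. A floor of this kind is implicit in the compact parameter space of Do et al. (2026). We assume throughout that

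$$0<\underline w<q_{\min}\min_kw_k^0/(2D+1),\tag{1}$$

where $q_{\min}$ is the least weight of any Gauss–Hermite rule with at most $K$ nodes.

When $D\ge1$ and $K\ge2K_0$, duplicating every atom with a common shift of its gate slope leaves the density unchanged (Zhang and Zhang, 2026). Designs (A) and (T) deal with this symmetry in two different ways. In each design, $\widehat G$ is any global MLE over the stated class $\mathcal G$.

- **(U) Unrestricted.** Here $D=0$ and $\mathcal G=\mathcal O_K$. Put $M=\lceil K/K_0\rceil$.
- **(A) Anchored.** Here $D\ge1$ and $K_0\ge2$. The class contains those $G\in\mathcal O_K$ in which some expert is at distance at least $\rho$ from the experts of all other atoms. The constant $\rho>0$ is such that some true expert has this property and no two true experts are exactly $\rho$ apart. Every small enough $\rho$ qualifies. Put $M=\lceil(K-1)/(K_0-1)\rceil$.
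- **(T) Tied.** Here $D\ge1$ and $K=2\bar\kappa$ for some $\bar\kappa\ge K_0$. A block of $\bar\kappa+1$ atoms shares its slopes $(\omega,a)$, and there are at most $\bar\kappa-1$ other atoms, all in $\Theta$. The floor $\underline w$ applies to the block's total weight, to the proportions within it, and to the other weights. We assume that the $a_k^0$ are distinct and that the pairs $(b_k^0,\sigma_k^0)$ are distinct.

Table 1 defines the integer $m$ used in our results.

| Design | $m$ | Number $\bar\kappa$ of levels that may be searched, for all admissible $K_0\le\bar\kappa$ |
|---|---|---|
| (U) | $M-1$ | $\lceil2\sqrt K\rceil-2$ (sharp) |
| (A) | $M-2D-1$ | $\lceil2\sqrt K\rceil-2D-2$ |
| (T) | $\bar\kappa$ | $K/2$ |

*Table 1. The valley contains the levels $K_0+1,\dots,K_0+m-1$.*

**Paper Organization.** Section 2 recalls the merge path and two algebraic facts. Section 3 states the results and sketches the argument, and Section 4 discusses limitations. The appendix contains full proofs.

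**Notation.** Constants in $\lesssim$ and $\asymp$ may depend on the truth and the design, but not on $N$. We write $X_N\gtrsim_Pa_N$ if $\Pr(X_N\le\eta_Na_N)\to0$ for every $\eta_N\to0$. Put

$$V(G)=\mathbb E_x\,D_{\rm TV}\big(p_G(\cdot\mid x),p_0(\cdot\mid x)\big),\qquad L_N(G)=\sum_{n\le N}\log\frac{p_G}{p_0}(y_n\mid x_n).$$

## 2 PRELIMINARIES

**The Merge Path.** Following Do et al. (2026), define

$$r(i,j)^2=\|(\omega_i,b_i)-(\omega_j,b_j)\|^2+\|(a_i,\sigma_i)-(a_j,\sigma_j)\|,\qquad \mathsf d(i,j)=\frac{w_iw_j}{w_i+w_j}\,r(i,j)^2 .$$

In design (T) only, we delete $\omega$ and $a$ from $r$. In either form, $r$ satisfies the triangle inequality.

A step replaces a pair minimizing $\mathsf d$ by the unique atom that preserves

$$\sum_\ell w_\ell\,\big(1,\ \omega_\ell,\ b_\ell,\ a_\ell+b_\ell\omega_\ell,\ \sigma_\ell+b_\ell^2\big).\tag{2}$$

This is their merge formula, written additively. The level $G^{(\kappa)}$ has $\kappa$ atoms, and its height $\mathsf h^{(\kappa)}$ is the least value of $\mathsf d$ on it.

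**Voronoi Cells.** The cell $\mathbb A_k$ contains the atoms whose expert is nearest to $\xi_k^0$. Let $\operatorname{diam}(G)$ be the largest $r(i,j)$ with $i,j$ in a common cell. To *collapse* a cell is to merge it into one atom. By (2), the result does not depend on the order of the merges.

**Fact 1** (Zhang and Zhang, 2026, main theorem). *Let $q_i>0$ and $\beta_i,v_i\in\mathbb R$ for $i\le n$. If the coefficients of $t,\dots,t^{2n}$ in $\sum_iq_ie^{\beta_it+v_it^2/2}$ vanish, then all $\beta_i$ and $v_i$ are zero.*

**Fact 2** (Gauss–Hermite quadrature). *The $n$-point rule for $\mathcal N(0,1)$ has distinct nodes $z_i$ and positive weights $q_i$, and*

$$\sum_iq_ie^{z_it-t^2/2}=1-\frac{n!}{(2n)!}\,t^{2n}+O(t^{2n+1}).$$

Wu and Yang (2020) and Zhang and Zhang (2026) use Fact 2 for minimax lower bounds. We use perturbations of it to improve a given fit.

## 3 THE LIKELIHOOD VALLEY AND PENALTY-FREE SELECTION

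### 3.1 Redundant Experts Must Spread

A merged atom could conceivably land on a third atom and erase the spread of a cell. The dissimilarity $\mathsf d$ prevents this.

**Lemma 1** (Distances survive merging). *Let $G$ have at most $K$ atoms, with weights at least $\underline w^2$.*

*(a) If atoms $i,j$ of $G$ are absorbed into distinct atoms $i',j'$ of $G^{(\kappa)}$, then $r(i',j')\asymp r(i,j)$.*

*(b) If $i,j$ are joined in $G^{(\kappa)}$ and $i_1,j_1$ are not, then $r(i,j)\lesssim r(i_1,j_1)$.*

**Theorem 1** (Forced spread). *In each design, with probability tending to one, $\widehat G^{(K_0)}$ is obtained by collapsing the cells of $\widehat G$, and $L_N(\widehat G^{(K_0)})=O_P(1)$. If $m\ge1$, then $\widehat G$ has at least $K_0+m$ atoms with probability tending to one, and*

$$\mathsf h^{(K_0+1)}\gtrsim_PN^{-1/(2m+1)}.$$

### 3.2 Likelihood Along the Path

**Theorem 2** (The valley). *In each design and for $1\le i\le m-1$,*

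$$V(\widehat G^{(K_0+i)})\gtrsim_PN^{-\frac{i+1}{2m+1}},\qquad L_N(\widehat G^{(K_0)})-L_N(\widehat G^{(K_0+i)})\gtrsim_PN^{1-\frac{2i+2}{2m+1}}.$$

The last exponent is positive. Both $\widehat G$ and $\widehat G^{(K_0)}$ estimate the density at rate $N^{-1/2}$, so the path leaves the truth and later returns to it.

### 3.3 Choosing the Number of Experts Without a Penalty

Among the levels of the path, select

$$\widehat K\in\arg\max_{1\le\kappa\le\bar\kappa}\ \sum_{n\le N}\log p_{\widehat G^{(\kappa)}}(y_n\mid x_n).$$

The levels are compared as they stand, without refitting. This is why their likelihood need not increase with $\kappa$.

**Theorem 3** (Consistency). *In each design, if $K_0\le\bar\kappa\le K_0+m-1$, then $\Pr(\widehat K=K_0)\to1$. In particular, this holds whenever $K_0\le\bar\kappa$ and $\bar\kappa$ is chosen as in Table 1. If $K_0\ge2$, DSC over the levels $2,\dots,\bar\kappa$ is consistent for every $\lambda_N\to\infty$, however fast.*

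For example, a single nine-component Gaussian fit identifies any order up to four.

**Theorem 4** (Sharpness). *In designs (U) and (A), let $K>K_0$ and $\bar\kappa\ge K_0+M-1$. Then $\liminf\Pr(\widehat K>K_0)>0$. Hence, in design (U), $\widehat K$ is consistent if and only if*

$$K_0\le\bar\kappa\le K_0+\lceil K/K_0\rceil-2,$$

*and $\lceil2\sqrt K\rceil-2$ is the largest $\bar\kappa$ that works for all $K_0\le\bar\kappa$.*

### 3.4 The Unrestricted SGMoE Estimator

The valley also appears when there is neither an anchor nor a tie.

**Theorem 5** (Slow intermediate levels). *Let $D\ge0$, $K_0\ge2$ and $M_1=K-K_0+1\ge3$. Let $\widehat G$ be any MLE over $\mathcal O_K$. With probability bounded away from zero,*

$$\mathsf h^{(K_0+1)}\asymp N^{-1/(2M_1)},\qquad V(\widehat G^{(K_0+1)})\gtrsim N^{-1/M_1}.$$

The height exponent in Theorem 2 of Do et al. (2026) is therefore attained.

Their Theorem 1 states that their loss $\mathrm D_{\rm FRA}$ is $O_P(\sqrt{\log N/N})$ at every level above $K_0$. A two-atom cell contributes at least a constant times $r(i,j)^4$ to that loss. On the event above, the loss at level $K_0+1$ is thus at least of order $N^{-1/M_1}\ge N^{-1/3}$, so the statement fails. The proof of their monotonicity lemma retains the exponent of the original cell after the cell has shrunk. Our proof also covers their unnormalized class, when its range of weights is wide enough (see Lemma 5).

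### 3.5 Proof Sketches

**Theorem 1.** If the fitted experts are too close together, the local likelihood involves only Gaussian derivatives of order at most $2m$. We rearrange one cell so that these terms are unchanged and a term of order $2m+1$ appears, with either sign. Its score has a Gaussian part independent of the lower-order scores. Almost surely, one of the two signs improves the limiting likelihood.

**Theorems 2 and 3.** By Lemma 1, level $K_0+i$ inherits the spread of $\widehat G$. Its cells have at most $i+1$ atoms, so by Fact 1 they cannot hide that spread beyond order $2i+2$.

**Theorems 4 and 5.** With positive probability, the noise favors a prescribed allocation of atoms to cells. A balanced allocation gives Theorem 4, and the most unbalanced one gives Theorem 5.

## 4 CONCLUSION

The weak identifiability that slows parameter estimation also makes partly merged models fit badly. In the three designs, this effect is strong enough to replace a penalty.

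The results are asymptotic for a fixed truth and concern global maximizers with a weight floor. We have not studied finite samples or early-stopped EM. In design (A), $2D$ values of $\bar\kappa$ remain undecided between Theorems 3 and 4. We do not claim penalty-free consistency for the softmax class with neither an anchor nor a tie.

## A PROOF OF MAIN RESULTS

Write $\varepsilon=N^{-1/2}$ and $S_0=S_{G_0}$. Let $P_N$ be the empirical measure and $\mathbb G_N=\sqrt N(P_N-P)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ and the inner product refer to $P$. Let $\|\cdot\|_\circ$ be the $C^{D+2}$ norm on a closed ball centered at $0$ that contains the covariate support. For $D=0$ it is the absolute value.

By (2), all fitted and merged atoms lie in a fixed compact box with positive variances. Let $\mathcal K$ be the compact class of measures with at most $K$ atoms in that box and weights at least $\underline w^2$.

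### A.1 Proof of Lemma 1

Suppose a step merges $i,j$ into $*$. Put $\lambda=w_j/(w_i+w_j)$, and let $\Delta$ denote the value at $j$ minus the value at $i$. By (2),

$$(\omega_*,b_*)-(\omega_i,b_i)=\lambda(\Delta\omega,\Delta b),$$

$$(a_*,\sigma_*)-(a_i,\sigma_i)=\lambda(\Delta a,\Delta\sigma)+\lambda(1-\lambda)\,\Delta b\,(\Delta\omega,\Delta b).$$

Hence $r(i,*)^2\le\lambda\,r(i,j)^2$ for both forms of $r$. For any third atom $\ell$, minimality of $\mathsf d(i,j)$ gives

$$r(i,*)^2\le\frac{\mathsf d(i,j)}{w_i}\le\frac{\mathsf d(i,\ell)}{w_i}\le(1-\underline w^2)\,r(i,\ell)^2 .$$

The triangle inequality gives $r(*,\ell)\asymp r(i,\ell)$, and the same holds with $j$ in place of $i$. Iterating proves (a). For (b), apply (a) just before the step that joins $i$ and $j$, and use minimality and $\mathsf d\asymp r^2$. ∎

### A.2 Local Geometry

For $\ell\in\mathbb A_k$, write $(\alpha_\ell,\beta_\ell,v_\ell)=\xi_\ell-\xi_k^0$ and $u_\ell=\omega_\ell-\omega_k^0$. Put

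$$s_k=\max_{\ell\in\mathbb A_k}(\beta_\ell^2+|v_\ell|)^{1/2},\qquad s=\max_ks_k.$$

Define functions $c_{kj}$ by

$$\sum_{\ell\in\mathbb A_k}\pi_\ell(x)\,e^{(\alpha_\ell^\top x+\beta_\ell)t+v_\ell t^2/2}=\pi_k^0(x)+\sum_{j\ge0}c_{kj}(x)\,t^j,\tag{3}$$

and set

$$\psi_{kj}=\frac{\partial_b^j\mathcal N(y\mid a_k^{0\top}x+b_k^0,\sigma_k^0)}{p_0(y\mid x)},\qquad h_G=\sum_k\sum_{j\le2K}c_{kj}\psi_{kj},$$

$$\mathcal D=\max_{k,\,j\le2K}\|c_{kj}\|_\circ,\qquad\mathcal D_2=\max_{k,\,j\le2}\|c_{kj}\|_\circ .$$

The $\psi_{kj}$ are polynomially bounded in $y$, and $Ph_G=0$. For a power series in $t$, the symbols $O$ and $o$ refer to the norms $\|\cdot\|_\circ$ of its coefficients up to $t^{2K}$.

For almost every $x$, finitely many distinct experts have distinct mean–variance pairs. Their Gaussian densities and all their $b$-derivatives are then linearly independent in $y$. Indeed, a Laplace transform turns any relation into $\sum_kP_k(t)e^{\mu_kt+\sigma_kt^2/2}=0$ with polynomials $P_k$, and the nonzero terms have different growth rates. We call this property *independence*.

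Let $\mathcal U$ contain those $G\in\mathcal K$ for which $\mathcal D\le\nu$ and every expert is within $\nu$ of a true one. The constant $\nu>0$ is chosen small. In particular, no cell of such a $G$ is empty.

**Lemma 2.** *We have $\inf_{\mathcal K\setminus\mathcal U}V>0$. The following hold uniformly on $\mathcal U$.*

*(a) $s_k^{2|\mathbb A_k|}\lesssim\max_{j\le2K}|c_{kj}(0)|$. Also, $\|\alpha_\ell\|\lesssim s+\mathcal D^{1/2}$ and $s\lesssim\operatorname{diam}(G)+\mathcal D^{1/2}$.*

*(b) Suppose some cell is a singleton, and translate all gate slopes so that its $u_\ell$ is zero. Then $\|S_0/S_G-1\|_\circ\lesssim\mathcal D_2$, and $\|u_\ell\|+\|\alpha_\ell\|\lesssim\mathcal D_2^{1/2}$ for all $\ell$.*

*(c) Collapsing all cells gives weights and parameters within $O(\mathcal D_2)$ of the truth, up to a common translation of the gate slopes.*

*(d) $V(G)\asymp\|h_G\|_2\asymp\mathcal D$.*

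*Proof.* Suppose $V(G_n)\to0$, and let $G\in\mathcal K$ be a limit point. Then $p_G=p_0$. By independence, every expert of $G$ is a true expert and $c_{k0}=0$ almost surely. By analyticity, $c_{k0}=0$ everywhere. Thus $G_n\in\mathcal U$ eventually, which proves the first claim.

(a) If $s_k>0$, rescale $(\beta_\ell,v_\ell)$ to $(\beta_\ell/s_k,v_\ell/s_k^2)$. Fact 1 and compactness give

$$\max_{1\le j\le2|\mathbb A_k|}|c_{kj}(0)|/s_k^j\gtrsim1,$$

which proves the first bound. The Laplacian of $c_{k2}$ at $0$ is $\sum w_\ell\|\alpha_\ell\|^2+O(s\max\|\alpha_\ell\|+s^2)$, which proves the second. The third follows from $c_{k1}(0)=\sum w_\ell\beta_\ell$ and $2c_{k2}(0)=\sum w_\ell(\beta_\ell^2+v_\ell)$.

(b) Let $W_k=w_k^0+c_{k0}(0)$ be the weight of cell $k$, and put

$$E_k(x,t)=\sum_{\ell\in\mathbb A_k}\frac{w_\ell}{W_k}\,e^{u_\ell^\top x+(\alpha_\ell^\top x+\beta_\ell)t+v_\ell t^2/2}.$$

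Then (3) reads

$$\pi_k^0+\sum_jc_{kj}t^j=\frac{W_k}{w_k^0}\,\frac{S_0}{S_G}\,\pi_k^0\,E_k.\tag{4}$$

For the singleton, $E_k(x,0)=1$, which gives the bound on $S_0/S_G$. By (4), $E_k-1=O(\mathcal D)$ for every $k$, and its coefficients up to $t^2$ are $O(\mathcal D_2)$. The Laplacians at $0$ of the coefficients of $t^0$ and $t^2$ are the weighted means of

$$\|u_\ell\|^2\qquad\text{and}\qquad\|\alpha_\ell\|^2+2\beta_\ell u_\ell^\top\alpha_\ell+\tfrac12\|u_\ell\|^2(\beta_\ell^2+v_\ell).$$

The bounds on $u_\ell$ and $\alpha_\ell$ follow in turn.

(c) Put $\Pi=\pi_k^0+c_{k0}$ and $\mu=c_{k1}/\Pi$. By (2), the collapsed atom satisfies

$$w_*=\Pi(0),\qquad\omega_*-\omega_k^0=\nabla\log\frac{\Pi}{\pi_k^0}(0)+\nabla\log\frac{S_G}{S_0}(0),$$

$$b_*-b_k^0=\mu(0),\qquad a_*-a_k^0=\nabla\mu(0),\qquad\sigma_*-\sigma_k^0=\frac{2c_{k2}(0)}{\Pi(0)}-\mu(0)^2.$$

The term involving $S_G/S_0$ is common to all cells, and (c) follows.

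(d) Consider any array $\tilde c_{kj}=g_{kj}/(S_GS_0)$, $j\le2K$. Here each $g_{kj}$ is a combination of the exponentials $e^{(\omega_\ell+\omega_i^0)^\top x}$ with polynomial coefficients of degree at most $2K$. The functions $c_{kj}$ and $\pi_k^0$ have this form. We claim that, uniformly,

$$\Big\|\sum\tilde c_{kj}\psi_{kj}\Big\|_1\gtrsim\max\|\tilde c_{kj}\|_\circ.\tag{5}$$

In each coordinate, $g_{kj}$ solves a monic differential equation of order $n_0=KK_0(2K+1)$ with bounded constant coefficients. Let $\Gamma$ be the largest $|\partial^\gamma g_{kj}(0)|$ over $k$, $j$ and the multi-indices with all $\gamma_i<n_0$. Induction gives $|\partial^\gamma g_{kj}(0)|\le C^{|\gamma|}\Gamma$ for every $\gamma$. Hence $\|\tilde c_{kj}\|_\circ\lesssim\Gamma$.

Along any sequence of nonzero arrays, a subsequence of $\tilde c_{kj}/\Gamma$ therefore converges uniformly to analytic functions that are not all zero. By independence, the corresponding limit of $\sum\tilde c_{kj}\psi_{kj}/\Gamma$ is nonzero in $L^1(P)$. This proves (5), and with it $\|h_G\|_1\asymp\|h_G\|_2\asymp\mathcal D$.

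Next, expand

$$\mathcal N\big(y\mid a_k^{0\top}x+b_k^0+\lambda(\alpha_\ell^\top x+\beta_\ell),\ \sigma_k^0+\lambda^2v_\ell\big)$$

to order $2K$ in $\lambda$, and evaluate at $\lambda=1$. The heat equation gives

$$f_G:=p_G/p_0-1=h_G+R_G.$$

The derivative of order $2K+1$ in $\lambda$ consists of bounded multiples of $(\alpha_\ell^\top x+\beta_\ell)^{i_1}v_\ell^{i_2}\partial_b^{i_1+2i_2}\mathcal N$, with $2K+1\le i_1+2i_2\le4K+2$. Thus the integral remainder $R_G$ is a signed mixture of the functions

$$x^\gamma\,\pi_\ell(x)\,\partial_b^i\mathcal N(y\mid a^\top x+b,\sigma)/p_0(y\mid x),\qquad|\gamma|,\,i\le4K+2,\tag{6}$$

with $(a,b,\sigma)$ within $\nu$ of a true expert. By (a), the total mass of the mixture is $O((s+\max\|\alpha_\ell\|)^{2K+1})=O(\mathcal D^{1+1/(2K)})$.

The density $p_0$ dominates a constant multiple of each true expert density. For small $\nu$, the class (6) therefore has a square-integrable envelope. It is also Lipschitz in its finite-dimensional parameter, with a square-integrable coefficient. Consequently, for a fixed $F\in L^2(P)$,

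$$|R_G|\le\mathcal D^{1+1/(2K)}F,\qquad|f_G|\le\mathcal DF.\tag{7}$$

Since $V(G)=\|f_G\|_1/2$, part (d) follows. ∎

By the definition of $r$ and part (b),

$$r(i,j)\lesssim s_k+\mathcal D_2^{1/4}\qquad(i,j\in\mathbb A_k)\tag{8}$$

whenever $D=0$, the design is (T), or some cell is a singleton. In design (A), the cell of the isolated expert is a singleton once $2\nu<\rho$.

### A.3 The Local Likelihood

The next argument follows the approach of Gassiat (2002) and Liu and Shao (2003); see also Le et al. (2026).

Let $\mathcal H$ contain the sums $\sum_{k,\,j\le2K}\tilde c_{kj}\psi_{kj}$ whose coefficients lie in the uniform closure of the unit ball of $\|\cdot\|_\circ$. This class is compact in $L^2(P)$. Both $\mathcal H$ and the class (6) have finite bracketing integrals, so they are Donsker, and the squares of elements of $\mathcal H$ form a Glivenko–Cantelli class (van der Vaart, 1998, Theorems 19.4–19.5 and Examples 19.7 and 19.9).

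Let $\mathbb G$ be the continuous Gaussian limit of $\mathbb G_N$, and put

$$Q_N(h)=\mathbb G_Nh-\tfrac12\|h\|_2^2,\qquad Q(h)=\mathbb Gh-\tfrac12\|h\|_2^2.$$

**Lemma 3.** *(a) There are $c>0$ and $Z_N=O_P(1)$ such that, with probability tending to one, $L_N(G)\le Z_N-cNV(G)^2$ for all $G\in\mathcal K$.*

*(b) For fixed $T$, $L_N(G)=Q_N(h_G/\varepsilon)+o_P(1)$ uniformly over $G\in\mathcal U$ with $\mathcal D\le T\varepsilon$.*

*Proof.* On the compact class $\mathcal K$, the function $\log p_G$ is continuous in $G$ and bounded by $C(1+y^2)$ in absolute value. Outside $\mathcal U$, part (a) follows from the uniform law of large numbers, Pinsker's inequality and $\inf V>0$.

On $\mathcal U$, the Donsker properties give, uniformly,

$$\mathbb G_Nh_G=O_P(1)\,\mathcal D,\qquad\mathbb G_NR_G=O_P(1)\,\mathcal D^{1+1/(2K)}.$$

Since $Pf_G=0$ and $\log(1+z)\le z-\min(z^2,1)/4$,

$$L_N(G)\le O_P(1)\sqrt N\,\mathcal D-\tfrac N4P_N\min(f_G^2,1).$$

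By (7),

$$P_N\min(f_G^2,1)\ge\tfrac12P_Nh_G^2-\mathcal D^2P_N\big[\nu^{1/K}F^2+F^2\mathbf 1\{F>1/\nu\}\big].$$

For small $\nu$, the right side is at least a constant times $\mathcal D^2$, uniformly and with probability tending to one. Lemma 2(d) now gives (a).

For (b), note that $\max_n|f_G(x_n,y_n)|\le T\varepsilon\max_nF(x_n,y_n)=o_P(1)$. Expand the logarithm to second order and apply the same bounds. ∎

In particular, an MLE over any compact subclass of $\mathcal K$ that contains the true density satisfies

$$\Pr(\widehat G\in\mathcal U)\to1,\qquad\mathcal D(\widehat G)=O_P(\varepsilon).\tag{9}$$

### A.4 Rearranging a Cell

Let $m\ge1$. Fix $T$ and a positive sequence $\eta_N\to0$, and define the fits with small spread by

$$\mathcal S_N=\{G\in\mathcal G\cap\mathcal U:\ \mathcal D\le T\varepsilon,\ \ s\le\eta_N\varepsilon^{1/(2m+1)}\}.$$

By Lemma 2(a), uniformly on $\mathcal S_N$,

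$$\|c_{kj}\|_\circ=o(\varepsilon)\qquad(2m+1\le j\le2K).\tag{10}$$

**Lemma 4.** *For large $N$ and each $G\in\mathcal S_N$, there are a cell $k$ and a function $\pi$, with $\|\pi\|_\circ\lesssim1\lesssim\inf\pi$, such that the following holds. For every $|\gamma|\le1$, some $G'\in\mathcal G\cap\mathcal U$ has the same series (3) as $G$ up to $o(\varepsilon)$, except that $\gamma\varepsilon\pi(x)t^{2m+1}$ is added in cell $k$. The errors are uniform in $G$ and $\gamma$.*

*Proof.* Put $n=m+1$ and $\tau=\varepsilon^{1/(2m+3/2)}$. Then $\tau^{2m+2}\ll\varepsilon\ll\tau^{2m+1}$ and $s=o(\tau)$.

**Step 1: Prescribing coefficients.** Recall that $e^{zt-t^2/2}=\sum_j\mathrm{He}_j(z)t^j/j!$. Consider the map

$$(q,z)\mapsto\Big(\sum_{i\le n}q_i\,\mathrm{He}_j(z_i)/j!\Big)_{j=0}^{2n-1}.$$

At the Gauss–Hermite rule it equals $(1,0,\dots,0)$. Its Jacobian there is nonsingular, because a nonzero polynomial of degree at most $2n-1$ cannot have $n$ double zeros.

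Given numbers $e_j=o(\tau^j)$, the inverse function theorem therefore provides $(q',z')$ converging to that rule, with

$$\sum_{i\le n}q_i'\,e^{\tau z_i't-\tau^2t^2/2}=1+\sum_{j=1}^{2m+1}e_jt^j+o(\varepsilon).\tag{11}$$

The error consists of the terms of degree at least $2m+2$, which are $O(\tau^{2m+2})$.

**Step 2: Design (T).** The block lies in a single cell $k$, because the true slopes $a_k^0$ are distinct. Its contribution to (3) is $\pi(x)e^{t\alpha^\top x}E(t)$, where $\pi$ is its total gate and $E(0)=1$.

The coefficient of $t^j$ in $E$ is $O(s^j)$. This is $o(\tau^j)$ for $j\ge1$ and $o(\varepsilon)$ for $j\ge2m+1$. Use (11) to replace $E$ by $E+\gamma\varepsilon t^{2m+1}+o(\varepsilon)$, keeping the block's slopes and total weight. The denominator $S_G$ is unchanged and $\alpha\to0$, so (3) changes as required. The new proportions exceed $\underline w$ by (1).

**Step 3: Designs (U) and (A).** In (A), translate the gate slopes as in Lemma 2(b), using the anchor's cell. Let $k$ be a largest cell, excluding the anchor's cell in (A). The other cells contain at most $K-M$ atoms. We may therefore rebuild cell $k$ with $M=n+2D$ atoms.

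Put $X=(x,tx)\in\mathbb R^{2D}$. Expanding $E_k$ in $(u_\ell,\alpha_\ell)=O(\varepsilon^{1/2})$ gives

$$E_k=1+\varepsilon\big[A(t)+x^\top B(t)+\tfrac12X^\top\Sigma X\big]+o(\varepsilon).\tag{12}$$

Here $A(0)=0$, and $\Sigma$ is bounded and positive semidefinite. The coefficients of $A$ and $B$ are bounded because $E_k-1=O(\varepsilon)$.

For $j\ge1$, the coefficient of $t^j$ is $O(s^j)$ in $\varepsilon A$ and $O(\varepsilon^{1/2}s^{j-1})$ in $\varepsilon B$. We may thus take $\deg A\le2m$ and $\deg B\le m+1$. When $D=0$, only $A$ is present.

Put $J=2D+1$, and choose $(q',z')$ so that the right side of (11) is $1+J\varepsilon[A+\gamma t^{2m+1}]+o(\varepsilon)$. Write $B=\sum_jB_jt^j$. Set $u'=J\varepsilon B_0$, and solve

$$\sum_{i\le n}q_i'\,\alpha_i'\,\tau^j\,\mathrm{He}_j(z_i')/j!=J\varepsilon B_{j+1},\qquad0\le j\le m.$$

The matrix $(q_i'\mathrm{He}_j(z_i'))$ has a bounded inverse because the limiting nodes are distinct. Hence $\alpha_i'=O(\varepsilon/\tau^m)$ and $\|\alpha_i'\|^2=o(\varepsilon)$. For $j>m$, the sums on the left are $O(\varepsilon\tau)$. It follows that

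$$E:=\sum_{i\le n}q_i'\,e^{u'^\top x+(\alpha_i'^\top x+\tau z_i')t-\tau^2t^2/2}=1+J\varepsilon\big[A+\gamma t^{2m+1}+x^\top B\big]+o(\varepsilon).$$

We restore $\Sigma$ with a simplex, as in Le et al. (2026). Choose $\zeta_0,\dots,\zeta_{2D}\in\mathbb R^{2D}$ with mean zero and $J^{-1}\sum_i\zeta_i\zeta_i^\top=\Sigma$. Then

$$E_k'=\frac1J\Big[e^{\sqrt\varepsilon\,\zeta_0^\top X}E+\sum_{i=1}^{2D}e^{\sqrt\varepsilon\,\zeta_i^\top X}\Big]=E_k+\gamma\varepsilon t^{2m+1}+o(\varepsilon).$$

This is the series of a cell with $n+2D$ atoms, to which we give total weight $W_k$. The denominator changes by $o(\varepsilon)$, so (4) gives the conclusion with $\pi=\pi_k^0$.

It remains to check that $G'\in\mathcal G$. The new weights exceed $\underline w$ by (1). All parameters converge to true ones, so they lie in $\Theta$. In (A), the anchor's true expert is at distance at least $\rho-o(1)$ from the other true experts. By the choice of $\rho$, these distances exceed $\rho$, so $G'$ is anchored. ∎

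### A.5 Proof of Theorem 1

By (8), (9) and Lemma 2(a), distances within cells tend to zero in probability. Distances between cells are bounded below. By Lemma 1(b), every cell is collapsed before two cells are joined. Lemmas 2(c) and 3(b) then give $L_N(\widehat G^{(K_0)})=O_P(1)$.

At each level $\kappa>K_0$, some pair from a common cell is still separate. The two parts of Lemma 1 therefore give

$$\operatorname{diam}(\widehat G^{(\kappa)})\asymp\operatorname{diam}(\widehat G)\qquad(\kappa>K_0).\tag{13}$$

We next show that $\Pr(\widehat G\in\mathcal S_N)\to0$. Let $\mathcal W\subset L^2(P)$ be the closed subspace of functions $h$ such that, for almost every $x$,

$$h(x,\cdot)\in\operatorname{span}\{\psi_{kj}(x,\cdot):k\le K_0,\ j\le2m\}.$$

For $G\in\mathcal S_N$, let $g_G=\pi\psi_{k,2m+1}$ be the direction supplied by Lemma 4. By independence and $\inf\pi\gtrsim1$, its distance from $\mathcal W$ is bounded below. By (10), the distance of $h_G/\varepsilon$ from $\mathcal W$ tends to zero uniformly.

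Let $\mathcal C_N$ be the closure of $\{(h_G/\varepsilon,g_G):G\in\mathcal S_N\}$. These sets are nonempty and lie in a fixed compact subset of $L^2\times L^2$. Any subsequence has a further subsequence along which $\mathcal C_N\to\mathcal C$ in Hausdorff distance. Each $(h,g)\in\mathcal C$ satisfies $h\in\mathcal W$, $g\notin\mathcal W$ and $Ph=Pg=0$.

Define

$$\Lambda_N^0=\sup_{(h,g)\in\mathcal C_N}Q_N(h),\qquad\Lambda_N^1=\sup_{(h,g)\in\mathcal C_N,\ |\gamma|\le1}Q_N(h+\gamma g).$$

By Lemmas 3(b) and 4,

$$\sup_{\mathcal S_N}L_N\le\Lambda_N^0+o_P(1),\qquad\sup_{\mathcal G}L_N\ge\Lambda_N^1-o_P(1).\tag{14}$$

The Donsker property gives $(\Lambda_N^0,\Lambda_N^1)\Rightarrow(\Lambda^0,\Lambda^1)$, where the limits are defined in the same way from $Q$ and $\mathcal C$.

Choose a maximizer $(h^*,g^*)$ for $\Lambda^0$ measurably as a function of the restriction of $\mathbb G$ to $\mathcal W$. Conditionally on that restriction, $\mathbb Gg^*$ is Gaussian with variance $\operatorname{dist}(g^*,\mathcal W)^2>0$. Hence

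$$\frac{d}{d\gamma}Q(h^*+\gamma g^*)\Big|_{\gamma=0}=\mathbb Gg^*-\langle h^*,g^*\rangle\ne0\quad\text{almost surely}.$$

Thus $\Lambda^1>\Lambda^0$ almost surely, and (14) gives $\Pr(\widehat G\in\mathcal S_N)\to0$ along the subsequence. It therefore holds along the full sequence.

Since $T$ and $\eta_N$ were arbitrary, (9) and Lemma 2(a) yield

$$s(\widehat G)\gtrsim_P\varepsilon^{1/(2m+1)},\qquad\operatorname{diam}(\widehat G)\gtrsim_P\varepsilon^{1/(2m+1)}.\tag{15}$$

If all cells had at most $m$ atoms, Lemma 2(a) would give $s=O_P(\varepsilon^{1/(2m)})$. By (15), some cell therefore has at least $m+1$ atoms with probability tending to one. Finally, $\mathsf h^{(K_0+1)}\asymp\operatorname{diam}(\widehat G^{(K_0+1)})^2$, so (13) and (15) give the height bound. ∎

### A.6 Proof of Theorem 2

Let $G'=\widehat G^{(K_0+i)}$. By (2), its experts converge to the true experts of the cells from which they came. Its cells have at most $i+1$ atoms, and any singleton cell of $\widehat G$ remains a singleton.

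If $G'\notin\mathcal U$, then $V(G')\gtrsim1$. Otherwise, (8) and Lemma 2(a) give $\operatorname{diam}(G')\lesssim\mathcal D(G')^{1/(2i+2)}$, since $2i+2\ge4$. In both cases, Lemma 2(d) and (13) give

$$V(G')\gtrsim\operatorname{diam}(\widehat G)^{2i+2}.\tag{16}$$

Now (15) proves the first claim. Lemma 3(a) and $L_N(\widehat G^{(K_0)})=O_P(1)$ prove the second. ∎

### A.7 Proof of Theorem 3

A measure with fewer than $K_0$ atoms lies outside $\mathcal U$. By Lemma 3(a), the levels below $K_0$ lose at least a constant times $N$ in log-likelihood. The levels $K_0+1,\dots,\bar\kappa$ lose a diverging amount by Theorem 2. This proves consistency.

The choices in Table 1 are valid in (U) and (A) because

$$K_0+M\ge K_0+\lceil K/K_0\rceil\ge\lceil2\sqrt K\rceil.$$

In (T), $m=\bar\kappa$ suffices because $K_0\ge1$.

For DSC, the heights above level $K_0$ tend to zero, while $\mathsf h^{(K_0)}$ is bounded below. The levels $K_0+1,\dots,\bar\kappa$ thus lose on both terms of the criterion. Below $K_0$, the heights are bounded and the likelihood term loses a constant times $\lambda_N$. ∎

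### A.8 Proofs of Theorems 4 and 5

Let $M_k\ge1$ be integers with $\sum_kM_k=K$ and $M_1=\max_kM_k\ge2$. If $D\ge1$, assume that some $M_k$ equals $1$.

A *splitting* replaces each true atom with $M_k\ge2$ by atoms with weights $w_k^0q_i$ and parameters $(\omega_k^0,a_k^0,b_k^0+\tau_kz_i,\sigma_k^0-\tau_k^2)$. Here $(q,z)$ is the $M_k$-point Gauss–Hermite rule.

**Lemma 5.** *Let $\widehat G$ be an MLE over a compact class of measures with at most $K$ atoms in $\Theta$ and weights bounded below. Suppose the class contains all splittings with small $\tau_k\ge0$. With probability bounded away from zero, the cells of $\widehat G$ have sizes $M_k$, and*

$$\operatorname{diam}(\widehat G)\asymp\varepsilon^{1/(2M_1)},\qquad L_N(\widehat G^{(K_0+M_1-1)})>L_N(\widehat G^{(K_0)}).$$

*Proof.* Lemmas 1–3 hold with any positive floor. Fix a small $\lambda>0$. The implicit constants below do not depend on it. Put

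$$h^*=-\pi_1^0\psi_{1,2M_1}-\lambda\sum_{k\ge2:\,M_k\ge2}\pi_k^0\psi_{k,2M_k}=:\sum_{k,j}c_{kj}^*\psi_{kj}.$$

By Fact 2, suitable splittings satisfy $\|c_{kj}/\varepsilon-c_{kj}^*\|_\circ\to0$.

**Step 1: A favorable event.** Let

$$\Omega_N=\Big\{\sup_{h\in\mathcal H}|\mathbb G_Nh-\langle h^*,h\rangle|<\lambda^4\Big\}.$$

The function $h\mapsto\langle h^*,h\rangle=\mathbb E[\mathbb Gh^*\,\mathbb Gh]$ lies in the Cameron–Martin space of $\mathbb G$, and hence in the support of its law. The portmanteau theorem gives $\liminf\Pr(\Omega_N)>0$.

We work on $\Omega_N$, discarding events of vanishing probability. For $h\in T\mathcal H$,

$$\big|Q_N(h)-\tfrac12\|h^*\|_2^2+\tfrac12\|h-h^*\|_2^2\big|\le T\lambda^4.\tag{17}$$

Put $\hat h=h_{\widehat G}/\varepsilon$, and compare $\widehat G$ with the splittings. By (9) and Lemmas 2(d) and 3(b),

$$\|\hat h-h^*\|_2^2\lesssim\lambda^4(1+\|\hat h\|_2).$$

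Hence $\|\hat h-h^*\|_2\lesssim\lambda^2$, and (5) gives

$$\|c_{kj}/\varepsilon-c_{kj}^*\|_\circ\lesssim\lambda^2,\qquad\mathcal D_2(\widehat G)\lesssim\lambda^2\varepsilon.\tag{18}$$

**Step 2: Cell sizes.** If $M_k\ge2$, then (18) gives $|c_{k,2M_k}(0)|\gtrsim\lambda\varepsilon$. A cell with fewer than $M_k$ atoms would instead have $|c_{k,2M_k}(0)|\lesssim s_k^{2M_k}=o(\varepsilon)$, by Lemma 2(a). No cell is empty and $\sum_kM_k=K$, so the sizes are exactly $M_k$. In particular, (8) applies.

**Step 3: Order of the merges.** Put $\tau=\varepsilon^{1/(2M_1)}$. By (8), (18) and Lemma 2(a), distances are $O(\tau)$ in cell $1$ and $O(\lambda^{1/(2M_1)}\tau)$ in the other cells.

Rescale cell $1$ to $(\beta_\ell/\tau,v_\ell/\tau^2)$. In any limiting configuration, the coefficients of orders $1,\dots,2M_1-1$ vanish, and the coefficient of order $2M_1$ has modulus at least $w_1^0/2$. These configurations lie in a compact set, defined by those conditions and independent of $\lambda$. No configuration in this set has two equal points, by Fact 1 with $n=M_1-1$.

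All pairwise distances in cell $1$ are therefore of order $\tau$, which proves the claim about the diameter. For small $\lambda$, Lemma 1(b) shows that the other cells collapse before cell $1$ is touched. So $G'=\widehat G^{(K_0+M_1-1)}$ has cell $1$ intact and all other cells collapsed.

**Step 4: Likelihoods.** If $D\ge1$, fix the translation by a singleton cell. By (18) and Lemma 2(b,c), the collapsed atoms are within $O(\lambda^2\varepsilon)$ of the truth, and $S_{G'}/S_G=1+O(\lambda^2\varepsilon)$. Hence

$$\|h_{G'}/\varepsilon-h^*\|_2\lesssim\lambda,\qquad\|h_{\widehat G^{(K_0)}}/\varepsilon\|_2\lesssim\lambda^2.$$

By (17) and Lemma 3(b),

$$L_N(G')-L_N(\widehat G^{(K_0)})=\tfrac12\|h^*\|_2^2+O(\lambda^2)+o_P(1).$$

Since $\|h^*\|_2\gtrsim1$, this is positive for small $\lambda$. ∎

*Proof of Theorem 4.* In (U), allocate the $K$ atoms as evenly as possible. In (A), give one atom to an isolated true expert and allocate the rest as evenly as possible. After relabeling, $M_1=M$, and small splittings belong to $\mathcal G$ by (1).

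By Lemma 5, level $K_0+M-1$ beats level $K_0$ with probability bounded away from zero. Levels below $K_0$ are selected with vanishing probability, as in Section A.7. This proves the first claim, and Theorem 3 then gives the equivalence in (U).

For the last claim, let $j=\lceil2\sqrt K\rceil$ and $K_0=\lfloor j/2\rfloor$. Since $\lfloor j/2\rfloor\lceil j/2\rceil\ge K$, we have $K_0+M-1\le j-1$. Every $\bar\kappa\ge j-1$ therefore fails for this $K_0$. ∎

*Proof of Theorem 5.* Apply Lemma 5 to the allocation $(K-K_0+1,1,\dots,1)$. On the resulting event there is a singleton cell, so the arguments for (13) and (16) apply with $i=1$. They give

$$\mathsf h^{(K_0+1)}\asymp\varepsilon^{1/M_1},\qquad V(\widehat G^{(K_0+1)})\gtrsim\varepsilon^{2/M_1}.\qquad∎$$

## References

- Do, D., Do, L., McKinley, S., Terhorst, J., and Nguyen, X. (2024). Dendrogram of mixing measures: Hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684.
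- Do, T. H., Mai, T. N., Nguyen, T., Ho, N., Nguyen, B. T., and Drovandi, C. (2026). Dendrograms of mixing measures for softmax-gated Gaussian mixture of experts: Consistency without model sweeps. *AISTATS*. arXiv:2510.12744.
- Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.*, 38.
- Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, 59.
- Guha, A., Ho, N., and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27.
- Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 44.
- Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. *J. Amer. Statist. Assoc.*, 110.
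- Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62.
- Le, D., Pham, T., Rinaldo, A., and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
- Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.*, 31.
- Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.*, 49.
- Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
- Nguyen, H., Nguyen, T., and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*.
- Thai, T. et al. (2025). Model selection for Gaussian-gated Gaussian mixture of experts using dendrograms of mixing measures. arXiv:2505.13052.
- Tran, T., Nguyen, T., Bashar, M. A., Ho, N., Nayak, R., and Drovandi, C. (2026). Fast model selection and stable optimization for softmax-gated multinomial-logistic mixture of experts models. arXiv:2602.07997.
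- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48.
- Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.
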